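# A short proof of the non-extremality theorem for convex dual feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rietz, Alves and Valério de Carvalho proved that a maximal dual feasible function $f$ which is convex on $[0,\frac12]$ cannot be extreme if it has a continuous, positive second derivative near some point of $(0,\frac12)$. We prove this in a few lines by writing $f$ on $(0,\frac12]$ as the average of $f(x)^2/x$ and $2f(x)-f(x)^2/x$. The argument uses no derivatives, estimates or small parameters. It also gives more: the only extreme functions that are convex on $[0,\frac12]$ are the identity and one step function.

**Key-Words:** Dual feasible functions; Maximal functions; Extreme functions; Convex functions; Starshaped functions.

## 1 Introduction

Dual feasible functions rescale item sizes without destroying feasibility, and so they provide lower bounds for cutting and packing problems. The monograph [1] gives an account of the subject.

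A *dual feasible function (DFF)* is a map $f:[0,1]\to[0,1]$ such that

$$\sum_{i\in I}x_i\le 1\ \Rightarrow\ \sum_{i\in I}f(x_i)\le 1$$

for every finite family of numbers $x_i\ge0$, with repetitions allowed. It is *maximal (an MDFF)* if the only DFF $g\ge f$ is $f$ itself. An MDFF $f$ is *extreme* if $2f=g+h$ with MDFFs $g,h$ forces $g=h=f$.

We use one fact from the theory, which is part of the standard characterization of MDFFs by Carlier and Néron [3] (see also [1, Theorem 2.1]). Every MDFF satisfies

$$f(0)=0 \tag{1}$$

and

$$f(x)+f(1-x)=1\quad\text{for all }x\in[0,\tfrac12]. \tag{2}$$

Two functions play a special role below:

- the identity function $x\mapsto x$;
- the step function $f_{FS,1}(\cdot;1)$ of Fekete and Schepers [5], which equals $0$ on $[0,\frac12)$, $\frac12$ at $\frac12$, and $1$ on $(\frac12,1]$.

Rietz, Alves and Valério de Carvalho [7] proved two theorems on convexity. The first constructs MDFFs from convex functions, and is Theorem 1 below. The second, which is our main concern, is the following.

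> *An MDFF $f$ that is convex on $[0,\frac12]$ is not extreme if it is twice continuously differentiable near some $\tilde x\in(0,\frac12)$ with $f''(\tilde x)>0$.*

Their proof perturbs the argument of $f$ by a small quartic bump, and controls the resulting second derivatives through explicit estimates and uniform continuity. They treat a jump at $\frac12$ and piecewise linear functions by two further arguments [7, Propositions 3 and 4], the latter relying on a result from another paper. In related work, Köppe and Wang [6, Lemma E.1] showed that the identity is the only strictly increasing, piecewise linear, extreme MDFF. Di Summa [4] showed that continuous, piecewise $C^2$ extreme functions in the one-dimensional Gomory–Johnson model are piecewise linear.

The effort in [7] goes into keeping the perturbed functions convex. This is unnecessary: it is enough to keep the quotient $r(x)=f(x)/x$ monotone, and monotonicity survives the splitting $2r=r^2+(2r-r^2)$.

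The ingredients are classical. Functions with nondecreasing quotient are called *starshaped*, and their place between convex and superadditive functions was studied by Bruckner and Ostrow [2]. The splitting is the usual device for showing that extreme positive contractions in an operator algebra are projections (see [8]). Our contribution is to apply these ideas to MDFFs, which to our knowledge has not been done before.

Section 2 shows that monotone quotients give MDFFs. Section 3 proves both theorems of [7], the second without its smoothness assumption. Section 4 concludes.

## 2 Starshaped functions

Call $r:[0,\frac12]\to[0,1]$ a *ratio function* if it is nondecreasing and $r(\frac12)=1$. Define $F_r:[0,1]\to[0,1]$ by

$$F_r(x):=\begin{cases}x\,r(x), & \text{if } x\le\frac12,\\ 1-(1-x)\,r(1-x), & \text{if } x>\frac12.\end{cases}$$

Then $F_r$ satisfies (1) and (2). If $r$ is the indicator function of $[\varepsilon,\frac12]$, then $F_r$ is the threshold function $U^{(\varepsilon)}$ of [5]. The familiar two-case check for that function works for every $r$.

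**Proposition 1.** *For every ratio function $r$, the function $F_r$ is an MDFF.*

*Proof.* Let $\sum x_i\le1$. If all $x_i\le\frac12$, then $\sum F_r(x_i)\le\sum x_i\le1$. Otherwise, say $x_1=1-t$ with $t<\frac12$. The other $x_i$ have sum at most $t$, so

$$\sum_{i\ne1}F_r(x_i)=\sum_{i\ne1}x_i\,r(x_i)\le t\,r(t)=1-F_r(x_1).$$

Thus $F_r$ is a DFF. If $g\ge F_r$ is a DFF, then for all $x$

$$g(x)\le1-g(1-x)\le1-F_r(1-x)=F_r(x),$$

so $g=F_r$. ■

## 3 Convex functions

Let $f:[0,d]\to\mathbb R_+$ be convex with $f(0)=0$, and put

$$r(0):=0,\qquad r(x):=f(x)/x\quad(0<x\le d). \tag{3}$$

For $0<x<y\le d$, convexity on $[0,y]$ gives $f(x)\le\frac xy f(y)$. Hence $r$ is nondecreasing. The first theorem of [7] follows at once.

**Theorem 1.** *For $d>0$, a convex function $f:[0,d]\to\mathbb R_+$ with $f(0)=0$ is superadditive. If $f:[0,1]\to\mathbb R_+$ satisfies (1) and (2) and is convex on $[0,\frac12]$, then $f=F_r$ for a ratio function $r$, and so $f$ is an MDFF.*

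*Proof.* Take $r$ from (3). For $x,y\ge0$ with $x+y\le d$,

$$f(x)+f(y)=x\,r(x)+y\,r(y)\le(x+y)\,r(x+y)=f(x+y).$$

For the second statement take $d=\frac12$. Condition (2) gives $r(\frac12)=1$ and $f=F_r$, and Proposition 1 applies. ■

We now come to the main theorem.

**Theorem 2.** *Let $f$ be an MDFF that is convex on $[0,\frac12]$. If $f$ is extreme, then $f$ is the identity or $f_{FS,1}(\cdot;1)$. In particular, $f$ is not extreme if $f''(\tilde x)$ exists and is positive at some $\tilde x\in(0,\frac12)$.*

*Proof.* By Theorem 1, $f=F_r$ for a ratio function $r$. The functions $r^2$ and $2r-r^2=1-(1-r)^2$ are ratio functions too, and

$$2f=F_{r^2}+F_{2r-r^2}. \tag{4}$$

Both summands are MDFFs by Proposition 1. If $f$ is extreme, then $F_{r^2}=F_r$, so $r$ takes only the values $0$ and $1$ on $(0,\frac12)$. On this open interval the convex function $f$ is continuous, and hence so is $r$. Therefore $r\equiv1$ or $r\equiv0$ there, which gives the identity or $f_{FS,1}(\cdot;1)$, respectively. In both cases $f''\equiv0$ on $(0,\frac12)$. ■

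This completes the proof of both theorems of [7]. The rest of the section contains two complements.

The summands in (4) need not be convex. The following example shows that no argument which preserves convexity, such as adding and subtracting a small smooth bump where $f''>0$, can give all of Theorem 2.

**Example.** Let $f$ be the MDFF with $f(x)=\max\{0,2x-\frac12\}$ on $[0,\frac12]$. In the notation of [7] this is $f_{BJ,1}(\cdot;\frac43)$, one of the functions for which that paper appeals to an outside result. The summands in (4) vanish on $[0,\frac14]$, and on $[\frac14,\frac12]$ they equal

$$4x-2+\frac1{4x}\qquad\text{and}\qquad 1-\frac1{4x}.$$

The second is strictly concave. Now suppose that $2f=g+h$ with MDFFs $g,h$ that are both convex on $[0,\frac12]$. Being nonnegative, they vanish on $[0,\frac14]$. On $[\frac14,\frac12]$ they are convex with an affine sum, hence affine. Both equal $\frac12$ at $\frac12$, so $g=h=f$.

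The two exceptional functions in Theorem 2 are known to be extreme (see [7, Section 1]). We include a proof, and at the same time weaken the hypothesis to convexity on the open interval, as in Propositions 3 and 4 of [7].

**Proposition 2.** *An MDFF $f$ that is convex on $(0,\frac12)$ is extreme if and only if it is the identity or $f_{FS,1}(\cdot;1)$.*

*Proof.* Taking $n$ items of size $\frac1n$ shows that every DFF is at most $\frac1n$ at $\frac1n$. For $\frac1n<x<y<\frac12$, convexity gives

$$\left(y-\tfrac1n\right)f(x)\le(y-x)\,f\!\left(\tfrac1n\right)+\left(x-\tfrac1n\right)f(y).$$

Letting $n\to\infty$ and using $2f(y)\le1$, we get $f(x)/x\le f(y)/y\le1/(2y)$. Letting $y\uparrow\frac12$ gives $f(x)/x\le1$. So (3), with $d=\frac12$, again defines a ratio function with $f=F_r$. The proof of Theorem 2 now gives the "only if" part.

Conversely, let $2f=g+h$ with MDFFs $g,h$. If $f=f_{FS,1}(\cdot;1)$, then $g=h=f$ at $\frac12$ by (2). The same holds elsewhere, because there $f\in\{0,1\}$ and $0\le g,h\le1$.

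If $f$ is the identity, the bounds $g(\frac1n),h(\frac1n)\le\frac1n$ must be equalities. An item of size $x$ fits together with $k=\lfloor n(1-x)\rfloor$ items of size $\frac1n$, so

$$g(x),\,h(x)\le1-\tfrac kn<x+\tfrac1n\quad\text{for all }n\ge1.$$

Hence $g,h\le f$, and $2f=g+h$ gives $g=h=f$. ■

## 4 Conclusion

The non-extremality theorem of [7] follows from the monotonicity of $f(x)/x$ and the single identity (4). The same identity covers the discontinuous and piecewise linear cases that were treated separately in [7]. It also covers the convex functions outside all three cases, such as those whose derivative on $(0,\frac12)$ is a Cantor-type function. Exactly two MDFFs are both extreme and convex on $(0,\frac12)$: the identity and $f_{FS,1}(\cdot;1)$.
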